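# How many parameters does a wavelet threshold profile need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Antoniadis and Fryzlewicz (2006) proposed tying together the thresholds at the $\log_2 n$ scales of a wavelet decomposition through a low-dimensional parameter. We determine what such a restriction must cost, for an orthonormal transform and Gaussian noise of known variance. The inefficiency of a family of threshold profiles is the largest ratio, over all signals, of the risk of its best member to the risk of the best unrestricted scale-dependent thresholds. For their square-root family it is asymptotic to $2\log n$. We construct a one-parameter family whose inefficiency is bounded. More generally, for $1\le D\le c\log n$, the least inefficiency among families of pseudo-dimension at most $D$ exceeds one by an amount of exact order $\sqrt{\log(eD)/D}$ for hard thresholding and $1/D$ for soft thresholding, uniformly in $n$. The lower bounds cover every data-driven choice of the parameters. For hard thresholding, the upper bound is attained from the data up to an additive term of order $(\log n)^6/n$ in the mean-squared error, and with no additive term when $D=1$.

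*Keywords:* Wavelet decomposition, threshold profile, oracle inequality, pseudo-dimension, lower bound, noise-free reconstruction.

## 1 Introduction

We observe

$$y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n=2^J,$$

with independent standard normal errors, and wish to estimate $\mathbf f=(f(i/n))_{i\le n}$. An orthonormal discrete wavelet transform turns the data into one smooth coefficient, which we always retain, and the detail coefficients

$$y_{j,k}=d_{j,k}+\varepsilon_{j,k},\qquad j=0,\dots,J-1,\quad k=1,\dots,2^j,$$

whose errors are again independent standard normal. We identify the signal with the array $d=(d_{j,k})$.

A *threshold profile* is a vector $t\in[0,\infty]^J$. It defines an estimator $\hat{\mathbf f}_t$ by applying at scale $j$ either the hard rule $y\,\mathbb I\{|y|>t_j\}$ or the soft rule $\operatorname{sgn}(y)(|y|-t_j)_+$. With the rule fixed, write $r(t_j,\mu)$ for its mean-squared error at a coefficient $\mu$. Put $L(t,d)=\|\hat{\mathbf f}_t-\mathbf f\|^2$ and

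$$R(t,d)=\mathbb EL(t,d)=1+\sum_{j,k}r(t_j,d_{j,k}),\qquad R^*(d)=\min_{t\in[0,\infty]^J}R(t,d).$$

Thus $R/n$ is the Mean-Squared Error (MSE), and $R^*/n$ is the MSE of an oracle which tunes every scale separately.

The universal threshold $\sqrt{2\log n}$ of Donoho and Johnstone (1994) needs no tuning. It gives *noise-free reconstruction*: a constant signal yields a constant estimate with probability tending to one. At the other extreme, Donoho and Johnstone (1995) and Johnstone and Silverman (2005) fit a threshold at each scale. Antoniadis and Fryzlewicz (2006) argued for an intermediate course, in which the profile depends on far fewer than $J$ parameters. Their SQRT estimator uses hard thresholding with

$$t_j=\sqrt{2\log n}\,\sqrt{\theta+(1-\theta)j/(J-1)},\qquad \theta\in[\delta,1],\tag{1}$$

where $\delta>0$. It is noise-free, and it is within a factor of order $\log n$ of the minimax risk on Besov balls.

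In this paper we ask how far parametric modelling of thresholds can be taken. We define the *inefficiency* of a family $\mathcal T$ of profiles as

$$\rho(\mathcal T)=\sup_d\ \frac{\inf_{t\in\mathcal T}R(t,d)}{R^*(d)} .$$

The supremum is over all signals, whose sparsity may change arbitrarily from one scale to the next. One might therefore expect that the number of parameters has to grow with $J$ for $\rho$ to stay bounded. We show that one parameter suffices. We also find the exact order of the smallest value of $\rho-1$ achievable with $D\le cJ$ parameters, counted by pseudo-dimension.

The closest earlier work is of two kinds. First, Delyon and Juditsky (1996) showed that thresholds proportional to $\sqrt{(j-\ell)_+}$ attain the minimax rate on a Besov ball if $\ell$ matches the smoothness; see also Donoho and Johnstone (1998) and Cai (2012). Juditsky (1997) obtained such rates adaptively, and Chesneau and Lecué (2009) did so by aggregating over $\ell$. Our one-parameter family is a particular calibration of the Delyon–Juditsky shape. These papers compare an estimator with the worst case over a ball, or with other members of the same family, and not with $R^*(d)$.

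Second, Zhang (2005) and Jiang and Zhang (2013) do make signal-by-signal comparisons, with the best separable rule and the best soft threshold respectively. Their procedures fit each block of coefficients separately, so they do not address the cost of linking the scales. For families of fixed dimension, we know of no earlier upper bound on $\rho$ better than the $O(\log n)$ implied by Donoho and Johnstone (1994), and of no lower bound covering all such families.

Section 2 introduces the new families. Section 3 gives the matching upper and lower bounds, and Section 4 treats data-driven selection. Section 5 concludes. The proofs are in the Appendices. Unless stated otherwise, $c$ and $C$ denote positive absolute constants which may change from line to line, and $\asymp$ denotes equality up to such constants.

## 2 A shifted square-root profile

All the profiles in (1) equal the universal threshold at the finest scale. This alone determines their inefficiency.

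**Proposition 2.1** *Consider hard thresholding and let $n\to\infty$. The family (1) has $\rho=(2+o(1))\log n$. The bound $\rho\ge(2-o(1))\log n$ also holds for every family with a single member, and for every family each of whose members removes all detail coefficients of pure noise with probability at least $1/2$.*

The following informal argument suggests a different family. Suppose that $R^*(d)\approx2^\ell$. The noise which the oracle lets through at scale $j$ cannot exceed its total risk, so its threshold there cannot be much below $\sqrt{2(j-\ell)\log2}$. Any higher threshold can be lowered almost to this value at little cost. The total risk is then nearly all we need to know about the signal.

Accordingly, for integers $i$ let

$$T_i=0\quad(i\le0),\qquad T_i=\sqrt{2i\log2+10\log i}\quad(i\ge1),\tag{2}$$

and define the profile $T^{(\ell)}$ by $T^{(\ell)}_j=T_{j-\ell}$, for $\ell=0,1,2,\dots$. The parameter in (1) rotates the graph of $t_j^2$ about its right endpoint, whereas $\ell$ translates it.

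For $m\ge0$, let $\mathcal T_m$ consist of all profiles which differ from some $T^{(\ell)}$ at no more than $m$ scales. Its members are described by $2m+1$ numbers: the shift, and the positions and values of the exceptions.

A lower bound needs a way of counting parameters which prevents many numbers from being encoded in one. We use the pseudo-dimension (Pollard, 1990). Say that $\mathcal T$ *shatters* a set $S$ of scales if there are numbers $(w_j)_{j\in S}$ such that every subset of $S$ equals $\{j\in S:t_j>w_j\}$ for some $t\in\mathcal T$. Then $\dim\mathcal T$ is the largest size of a shattered set. For example:

- A model $t_j=H_j(\theta^\top x_j)$ with $\theta\in\mathbb R^D$, arbitrary covariates $x_j$ and arbitrary monotone links $H_j$ has dimension at most $D$.
- A family which is totally ordered coordinatewise, such as (1) or $\mathcal T_0$, has dimension at most one.
- We have $\dim\mathcal T_m\le2m+1$.

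To see the last claim, let $|S|=2m+2$. The sets $\{j\in S:T^{(\ell)}_j>w_j\}$ are nested, so they are initial segments in some ordering of $S$. The set of the last $m+1$ elements differs from every initial segment in at least $m+1$ places. No member of $\mathcal T_m$ produces it.

## 3 Risk properties of parametric families

For $x\ge1$, define

$$g(x)=\sqrt{\frac{\log(ex)}{x}}\quad\text{(hard thresholding)},\qquad g(x)=\frac1x\quad\text{(soft thresholding)}.$$

In both cases $g(1)=1$, $g$ is decreasing, and $xg(x)$ is nondecreasing. Our main result is as follows.

**Theorem 3.1** *There are absolute constants $c_0,c,C>0$ such that, for either rule and all integers $J$ and $1\le D\le c_0J$,*

$$1+c\,g(D)\ \le\ \inf_{\dim\mathcal T\le D}\rho(\mathcal T)\ \le\ 1+C\,g(D).$$

*The upper bound holds for all $D,J\ge1$.*

Each rule is compared here with its own oracle. The theorem shows that families of dimension at most $D_n$ can have inefficiency tending to one if and only if $D_n\to\infty$, however slowly.

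The upper bound is the case $m=\lfloor(D-1)/2\rfloor$ of the next result.

**Proposition 3.2** *For either rule, all $J\ge1$ and all $m\ge0$, we have $\rho(\mathcal T_m)\le1+Cg(m+1)$. Moreover, $R(T^{(\ell)},d)\le CR^*(d)$ whenever $R^*(d)\le2^\ell<2R^*(d)$.*

The lower bound is the case $\ell=0$ of the following proposition, with $c_0=1/(8K)$.

**Proposition 3.3** *There is an absolute integer $K\ge40$ such that the following holds for either rule. Let $D\ge1$, $\dim\mathcal T\le D$, $M=KD$ and $0\le\ell\le J-1-2M$. Then there are a signal $d$ and a nondecreasing profile $t^\circ$ with*

$$\inf_{t\in\mathcal T}R(t,d)\ge\{1+c\,g(D)\}\,R(t^\circ,d).\tag{3}$$

*The signal has exactly $2^\ell$ non-zero coefficients, of size $\asymp\sqrt M$, at each of the scales $\ell+M+1,\dots,\ell+2M$, and none elsewhere. If $\ell\ge5M$, the left-hand side of (3) may be replaced by $\mathbb EL(\hat t,d)$, for any random $\hat t$ with values in $\mathcal T$.*

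The signals in Proposition 3.3 are of the kind which motivated (1): across the active scales, the proportion of non-zero coefficients halves at each step. Restricting the oracle to nondecreasing profiles does not remove the loss, and neither does choosing the parameters from the data.

Antoniadis and Fryzlewicz arrived at a square-root shape through the noise-free property. For ordered families, the risk alone forces such a shape, together with its slope.

**Proposition 3.4** *Consider hard thresholding. Let $\mathcal T$ be totally ordered coordinatewise, with $\rho(\mathcal T)\le A$. For each $0\le\ell\le J-2$ there is a $t\in\mathcal T$ with*

$$\big|t_j-\sqrt{2(j-\ell)\log2}\big|\le C_A\qquad\text{for all }j>\ell,$$

*where $C_A$ depends only on $A$.*

## 4 Data-driven choice of the parameters

This section concerns hard thresholding. We first choose the shift $\ell$ by the comparison method of Lepski (1990). Let $\hat d^{(\ell)}$ be the detail coefficients estimated with $T^{(\ell)}$. With $Z$ standard normal, put

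$$v=\sum_{i\in\mathbb Z}2^i\,\mathbb E\big[(Z^2+2)\,\mathbb I\{Z^2+2>T_i^2\}\big]<\infty .$$

Fix $\lambda>v$ and define

$$\hat\ell=\min\big\{\ell\ge0:\ \|\hat d^{(\ell')}-\hat d^{(\ell)}\|^2\le\lambda2^{\ell'}\text{ for all }\ell'>\ell\big\}.$$

Only $\ell'\le J-1$ needs to be checked. For $a\ge0$, let $\hat{\mathbf f}$ have detail coefficients $\hat d^{(\hat\ell)}$ if $\|\hat d^{(\hat\ell)}\|^2>a$, and zero otherwise.

**Theorem 4.1** *For all $n$ and all signals,*

$$\mathbb E\|\hat{\mathbf f}-\mathbf f\|^2\le C_\lambda R^*(d)+2a,$$

*where $C_\lambda$ depends only on $\lambda$. If $\mathbf f$ is constant and $a>0$, then $\hat{\mathbf f}$ is constant with probability at least $1-C_\lambda/a$.*

With $a=0$, one integer chosen from the data matches the $J$-parameter oracle up to a constant factor, with no remainder. Any choice $a=a_n\to\infty$ gives noise-free reconstruction. For $a_n=\log n$, the MSE is $O(n^{-2\nu/(2\nu+1)})$ uniformly over signals with $d/\sqrt n$ in a Besov sequence ball $b^\nu_{p,q}$, where $\nu>1/p$ (see Appendix E). This removes the logarithm from the bound for SQRT, as several of the methods cited in Section 1 also do.

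For larger families we use a routine device: the risk estimate of Stein (1981) with its singular term smoothed, as in Deledalle, Peyré and Fadili (2013). Let

$$\Gamma=\{T_0,\dots,T_J\}\cup\big(J^{-1}\mathbb Z\cap[0,T_J]\big),$$

and let $\hat t$ minimise, over $t\in\mathcal T_m\cap\Gamma^J$,

$$U(t)=\sum_{j,k}\Big[(2-y_{j,k}^2)\,\mathbb I\{|y_{j,k}|>t_j\}+2Jt_j\,\mathbb I\{t_j<|y_{j,k}|\le t_j+J^{-1}\}\Big].$$

**Theorem 4.2** *For $0\le m<J$ and all signals,*

$$\mathbb EL(\hat t,d)\le\{1+Cg(m+1)\}R^*(d)+CJ^6.$$

If $R^*(d)\ge J^7$, the remainder is absorbed in the first term. For $D\le c_0J$ and $\ell=J-1-2M$, the signal of Proposition 3.3 has $\ell\ge5M$ and, by (7) below, $R^*(d)\ge2^\ell\ge J^7$. Hence, over signals with $R^*(d)\ge J^7$, the best worst-case risk ratio of an *estimator* which selects hard thresholds from a family of dimension at most $D$ also exceeds one by an amount of exact order $g(D)$.

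## 5 Conclusion

We have found the order of the loss incurred by modelling thresholds parametrically across scales. The SQRT family can lose a factor $2\log n$, while a translated square-root profile loses only a constant. With pseudo-dimension $D\le c_0J$, the unavoidable relative loss is of order $\sqrt{\log(eD)/D}$ for hard thresholding and $1/D$ for soft thresholding.

We have not optimised the constants, including the 10 in (2), and we make no claim about performance at moderate sample sizes. The proofs use orthonormality and do not cover translation-invariant estimators.

## A A lemma on the risk of a single coefficient

Throughout the Appendices, $y=\mu+Z$ with $Z$ standard normal, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\eta_t$ is the thresholding rule. By symmetry we take $\mu\ge0$. Note that $|\eta_t(y)-\mu|\le t+|Z|$.

Write $r_0(t)=r(t,0)$. This equals $2t\phi(t)+2\Phi(-t)$ for the hard rule and $2\mathbb E(Z-t)_+^2$ for the soft rule. It is strictly decreasing, and convex on $[\sqrt2,\infty)$. With $b=1$ (hard) or $b=-3$ (soft), the ratio $r_0(t)/(t^be^{-t^2/2})$ has a finite positive limit as $t\to\infty$. Therefore

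$$r_0(t)\asymp(1+t)^be^{-t^2/2}.\tag{4}$$

Direct differentiation gives

$$\partial_tr(t,\mu)=\begin{cases}t(2\mu-t)\phi(t-\mu)-t(2\mu+t)\phi(t+\mu)\ \le\ \mu^2\phi(t-\mu)&\text{(hard)},\\[2pt] 2tP(|y|>t)-2\phi(t-\mu)-2\phi(t+\mu)&\text{(soft)}.\end{cases}\tag{5}$$

For the soft rule, differentiation in $\mu$ gives the well-known identity

$$r(t,\mu)=r_0(t)+\int_0^\mu2xP(|x+Z|\le t)\,dx.\tag{6}$$

For the hard rule, the derivative in (5) has the sign of $2\mu\tanh(t\mu)-t$, a concave function of $t$ which vanishes at zero. So $r(\cdot,\mu)$ is smallest at $0$ or $\infty$, and

$$r(t,\mu)\ge\min(\mu^2,1)\qquad\text{(hard)}.\tag{7}$$

Let $\kappa(t)=\sqrt{\log(e+t)}$ for the hard rule and $\kappa(t)=1/(1+t)$ for the soft rule. Part (b) of the following lemma is the source of the two rates in Theorem 3.1.

**Lemma A.1** *For either rule and all $\mu$:*

*(a) $r(t,\mu)\ge c\{\min(\mu^2,1)+r_0(t)\}$ for $0\le t\le\infty$;*

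*(b) $\partial_tr(t,\mu)\le C\kappa(t)\,r(t,\mu)-c(1+t)\,r_0(t)$ for $0\le t<\infty$;*

*(c) $r(s,\mu)\le(1+Ce^{-s^2/10})\,r(t,\mu)+Cr_0(s)$ for $0\le s\le t\le\infty$.*

*Proof.* (a) On $\{Z\le-1\}$ we have $\mu-\eta_t(y)\ge\min(\mu,1)$, so $r\ge\Phi(-1)\min(\mu^2,1)$. For the soft rule the same argument gives

$$r(t,\mu)\ge\Phi(-1)\min(\mu,1+t)^2.\tag{8}$$

As $r_0\le1$, it remains to show that $r\ge cr_0$ when $\mu\le1$. In that case,

$$e^{-1/2}r_0(t)\le e^{-\mu^2/2}\,\mathbb E\{\eta_t(Z)^2\cosh(\mu Z)\}=\mathbb E\eta_t(y)^2\le2r+2\mu^2\le Cr.$$

(b) For $t\le1$, the derivative is bounded above by (5), and $r\ge cr_0(1)$ by (a). This proves the claim, so let $t>1$.

Take the hard rule. If $\mu\le t/4$, then (4) and (5) give $\partial_tr\le-\frac12t^2\phi(t)\le-c(1+t)r_0(t)$.

If $\mu>t/4$, then $r\ge c$, while $(1+t)r_0(t)$ is bounded. It therefore suffices to show that $\mu^2\phi(a)\le C\kappa(t)r$, where $a=\mu-t$. We have

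$$P(|y|\le t)\ge c\,\phi(a)/(1+a_+).$$

To see this, restrict $Z$ to $[-1,0]$ if $a\le0$, and to $[-a-(1+a)^{-1},-a]$ if $a>0$. Since $r\ge\mu^2P(|y|\le t)$, the case $a\le2\kappa(t)$ follows. If $a>2\kappa(t)$, then

$$\mu^2\phi(a)\le2t^2(e+t)^{-2}+2a^2\phi(a)\le C\le C\kappa(t)r.$$

Now take the soft rule. By (6), $\partial_tr=r_0'(t)+I$, where $I\le4\int_0^\mu x\phi(t-x)\,dx$. Also $-r_0'(t)=4\mathbb E(Z-t)_+\asymp(1+t)r_0(t)$. If $\mu\le t/2$, then $I\le2\mu^2\phi(t/2)$. If $\mu>t/2$, then $I\le4(1+t)$. In both cases (8) gives $I\le Cr/(1+t)$.

(c) For the soft rule this follows from (6). For the hard rule,

$$r(s,\mu)-r(t,\mu)=\mathbb E\big[(Z^2-\mu^2)\mathbb I\{s<|y|\le t\}\big]\le\mathbb E\big[Z^2\mathbb I\{|y|>s,\ |Z|>s/2\}\big].$$

We split the last expectation using the two elementary facts

$$|\mu|(1+|Z|)\le1\ \Rightarrow\ y^2\le Z^2+2,\qquad \mathbb I\{|\mu|(1+|Z|)>1\}\le\min(\mu^2,1)(1+|Z|)^2.\tag{9}$$

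It is then at most

$$\mathbb E\big[Z^2\mathbb I\{Z^2>s^2-2\}\big]+\min(\mu^2,1)\,\mathbb E\big[(1+|Z|)^4\mathbb I\{|Z|>s/2\}\big].$$

The first term is at most $Cr_0(s)$ by (4). The second is at most $Ce^{-s^2/10}r(t,\mu)$ by (a). □

## B Proof of Proposition 3.2

Fix $d$. Put $R_j(t)=\sum_kr(t,d_{j,k})$, and let $\tau_j\in[0,\infty]$ minimise $R_j$. With $\beta=5-b/2$, equations (2) and (4) give

$$T_i\asymp\sqrt i,\qquad r_0(T_i)\asymp2^{-i}i^{-\beta}\qquad(i\ge1).\tag{10}$$

Let $N=\lfloor m/3\rfloor+1$, and choose the integer $\ell\ge0$ so that

$$R^*g(N)N^{\beta-1}\le2^\ell<2R^*g(N)N^{\beta-1}.\tag{11}$$

Write $j=\ell+i$. Call scale $j$ exceptional if $2-N\le i\le N-1$ or if $R_j(\tau_j)>R^*/N$. There are at most $(2N-2)+(N-1)\le m$ such scales. We use $\tau_j$ at these and $T_i$ at the others, which gives a member of $\mathcal T_m$. The non-exceptional scales fall into three groups.

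*Scales with $i\le1-N$.* Here $T_i=0$, so the total risk is at most $2^{\ell+2-N}$. By (11), this is at most $Cg(N)R^*$.

*Scales with $i\ge N$ and $\tau_j\ge T_i$.* Lemma A.1(c) and (10) give

$$R_j(T_i)-R_j(\tau_j)\le C2^{-N/5}R_j(\tau_j)+C2^\ell i^{-\beta}.$$

The sum over these scales is at most $C2^{-N/5}R^*+C2^\ell N^{1-\beta}\le Cg(N)R^*$.

*Scales with $i\ge N$ and $\tau_j<T_i$.* The right derivative of $R_j$ at its minimiser is nonnegative. Summing Lemma A.1(b) over $k$, and using $R_j(\tau_j)\le R^*/N$ and (11), we obtain

$$r_0(\tau_j)\le C\,\frac{\kappa(\tau_j)}{1+\tau_j}\,\frac{R^*}{N2^j}\le C\,\frac{\kappa(\tau_j)}{1+\tau_j}\,\frac{2^{-i}}{g(N)N^\beta}.\tag{12}$$

The right-hand side is at most $C2^{-i}$, so (4) implies $1+\tau_j\ge c\sqrt i$. Hence, throughout $[\tau_j,T_i]$,

$$1+t\asymp\sqrt i,\qquad \kappa(t)\asymp\sqrt i\,g(i).$$

Substituting this back into (12), and using $g(i)\le g(N)$, gives

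$$r_0(\tau_j)\le C2^{-i}N^{-\beta}\le C(i/N)^\beta r_0(T_i).$$

By (4), $T_i^2-\tau_j^2\le C\log(ei/N)$. Therefore

$$\int_{\tau_j}^{T_i}\kappa(t)\,dt\le C\sqrt i\,g(i)\,\frac{T_i^2-\tau_j^2}{T_i}\le Cg(i)\log(ei/N)\le Cg(N).$$

The last step uses $g(xN)\le g(x)g(N)$ and the boundedness of $g(x)\log(ex)$ for $x\ge1$.

Lemma A.1(b) also gives $(\log R_j)'\le C\kappa$. Thus

$$R_j(T_i)\le e^{Cg(N)}R_j(\tau_j)\le\{1+Cg(N)\}R_j(\tau_j).$$

Adding the three groups bounds the excess risk by $Cg(N)R^*\le3Cg(m+1)R^*$. For $m=0$ we have $N=1$, no scale is exceptional, and (11) reads $R^*\le2^\ell<2R^*$. This gives the second assertion. □

## C Proof of Proposition 3.3

At each active scale we construct two configurations whose optimal thresholds lie on opposite sides of a cut. We then choose between them by counting sign patterns. The counting step follows the method of Maiorov and Ratsaby (1999) for approximation by sets of finite pseudo-dimension.

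Let $M<i\le2M$. All $o(1)$ terms refer to $M\to\infty$ and are uniform in $i$. Since $M\ge K$, they can be made as small as required by the choice of $K$.

*Step 1: the cuts.* Put $u=g(M)$ for the hard rule and $u=1$ for the soft rule. Define $w=w_i$ by $(2^i-1)r_0(w)=u$. The asymptotic form of $r_0$ gives $w^2\asymp M$ and

$$\frac{r_0(w+x/w)}{r_0(w)}=e^{-x}+o(1)\qquad\text{uniformly for }|x|\le2.\tag{13}$$

As $r_0(w_{i+1})/r_0(w_i)=1/2+o(1)$, it follows that

$$w_i(w_{i+1}-w_i)=\log2+o(1).\tag{14}$$

*Step 2: two amplitudes.* For $\omega\in\{-1,1\}$ let $\gamma=e^{-\omega/4}$. Put $\mu=\mu_i(\omega)=w+a$, where

$$a>0,\ \ \phi(a)=\gamma u/w\quad\text{(hard)},\qquad\Phi(a)=\gamma/2\quad\text{(soft)}.$$

We claim that

$$\partial_tr(t,\mu)=(\gamma+o(1))\,uw\qquad\text{uniformly for }|t-w|\le2/w,\tag{15}$$

$$\partial_tr(t,\mu)\le2uw\quad\text{for }t\le w,\qquad\quad r(w,\mu)\le Cu/g(M).\tag{16}$$

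For the hard rule, $a\asymp\sqrt{\log M}\asymp uw$, so $a=o(w)$. In the range of (15), the first term in (5) is $(1+o(1))w^2\phi(a)$ and the second is exponentially small in $M$. For $t\le w$, the derivative is at most $\mu^2\phi(a)=(\gamma+o(1))uw$. Finally, $r(w,\mu)\le1+\mu^2\phi(a)/a\le C$.

For the soft rule, $a$ is a constant and $P(|y|>t)=\gamma/2+o(1)$ in the range of (15). The derivative in (5) never exceeds $2t$, and $r(w,\mu)\le\mathbb E(w+|Z|)^2\le CM$. This proves the claim.

*Step 3: the cost of the wrong side.* Suppose that $2^\ell$ coefficients at scale $\ell+i$ equal $\mu$ and the rest vanish. The risk at this scale is $2^\ell F_i(t)$, where

$$F_i(t)=(2^i-1)r_0(t)+r(t,\mu).$$

Write $t=w+x/w$ and $G(x)=\{F_i(t)-r(w,\mu)\}/u$, for $-w^2\le x\le\infty$. By (13) and (15),

$$G(x)=e^{-x}+\gamma x+o(1)\qquad\text{uniformly for }|x|\le2.$$

For $x\ge2$, apply Lemma A.1(c) with $s=w+2/w$. Both $e^{-s^2/10}$ and $r_0(s)$ are exponentially small in $M$, and $r(s,\mu)\le CM$. Hence $r(t,\mu)\ge r(s,\mu)-o(u)$, and $G(x)\ge2\gamma-o(1)>3/2$.

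For $x\le-2$, (16) gives $G(x)\ge r_0(t)/r_0(w)-2|x|$. If $t\ge\sqrt2$, convexity and (13) at $x=-1,-2$ show that the ratio is at least $7+4(|x|-2)$. If $t<\sqrt2$, the ratio is at least $c2^M$, while $|x|\le CM$. In both cases $G(x)\ge3$.

The strictly convex function $e^{-x}+\gamma x$ is smallest at $x=\omega/4$, where it equals $e^{-\omega/4}(1+\omega/4)<0.975$. It is at least 1 when $\omega x\le0$. Consequently any minimiser $\tau_i$ of $F_i$ satisfies

$$\tau_i=w_i+\frac{\omega/4+o(1)}{w_i},\qquad F_i(t)\ge F_i(\tau_i)+\frac u{50}\quad\text{whenever }\omega(t-w_i)\le0.\tag{17}$$

*Step 4: the choice of signs.* Assign to $t\in\mathcal T$ the vector in $\{-1,1\}^M$ whose $i$th entry is $1$ exactly when $t_{\ell+i}>w_i$. By the lemma of Sauer (1972), a set of sign vectors of length $M$ which shatters no $D+1$ coordinates has at most $\sum_{l\le D}\binom Ml\le(eM/D)^D=(eK)^D$ elements. By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a proportion $e^{-M/8}$ of the cube.

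For $K\ge40$ we have $(eK)^De^{-KD/8}<1$. Hence some $(\omega_i)$ differs from the vector of every $t\in\mathcal T$ in more than $M/4$ places.

Let $d$ have $2^\ell$ coefficients equal to $\mu_i(\omega_i)$ at scale $\ell+i$, for each $i$, and no other non-zero coefficients. Put $F^*=\sum_iF_i(\tau_i)$. By (17),

$$\sum_iF_i(t_{\ell+i})\ge F^*+Mu/200\qquad\text{for all }t\in\mathcal T.\tag{18}$$

By (16), $F^*\le\sum_iF_i(w_i)\le CMu/g(M)$.

Since $\log2>1/2$, (14) and (17) show that $\tau_i$ increases with $i$. Let $t^\circ$ equal $\tau_i$ at scale $\ell+i$, equal $\tau_{M+1}$ at all coarser scales, and be infinite at all finer ones. This profile is nondecreasing. The coarser scales contribute at most $2^{\ell+M+1}r_0(\tau_{M+1})\le C2^\ell u$ to its risk, so

$$R(t^\circ,d)\le1+2^\ell(F^*+Cu)\le C2^\ell Mu/g(M).\tag{19}$$

For $K$ large, (18) and (19) give, for all $t\in\mathcal T$,

$$R(t,d)-R(t^\circ,d)\ge2^\ell Mu/400\ge c\,g(M)R(t^\circ,d).$$

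As $g(M)\ge g(D)/K$, this proves (3).

*Step 5: random profiles.* Let $L_j(t)$ be the loss at an active scale $j$. Expand

$$(\eta_t(y)-\mu)^2=\eta_t(y)^2-2\mu\,\eta_t(y)_++2\mu\,\eta_t(y)_-+\mu^2.$$

Apart from its sign, each of the first three terms is nonnegative, nonincreasing in $t$, and at most $y^2+\mu^2$. Let $X(t)$ be the sum over $k$ of one of them. Then $\mathbb EX(t)$ is continuous on $[0,\infty]$ and at most $CM2^j$, and $\operatorname{Var}X(t)\le CM^22^j$.

Divide $[0,\infty]$ into $Q$ intervals on each of which $\mathbb EX$ varies by at most $CM2^j/Q$. By monotonicity, it is enough to control $X-\mathbb EX$ at the $Q+1$ endpoints, and we obtain

$$\mathbb E\sup_t|X(t)-\mathbb EX(t)|\le CM2^j/Q+CM\sqrt{Q2^j}.$$

Take $Q=\lceil2^{j/3}\rceil$ and sum over the active scales. For $\ell\ge5M$,

$$\sum_j\mathbb E\sup_t|L_j(t)-\mathbb EL_j(t)|\le CM2^{2(\ell+2M)/3}\le CM2^{\ell-M/3}=o(2^\ell Mu).$$

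Together with (18), this gives $\mathbb EL(\hat t,d)\ge1+2^\ell(F^*+Mu/300)$ for every $\hat t$ with values in $\mathcal T$. The comparison with (19) is as before. □

## D Proofs of Propositions 2.1 and 3.4

*Proof of Proposition 2.1.* Fix $0<\alpha<1$. Suppose that $t_{J-1}^2\ge(2-\alpha)\log n$ for all $t\in\mathcal T$. Let every finest-scale coefficient equal $\mu=\sqrt{(2-2\alpha)\log n}$, and let the others vanish. Then $R^*\le1+n/2$, whereas $R(t,d)\ge(1-o(1))\mu^2n/2$ on $\mathcal T$. So $\rho\ge(2-2\alpha-o(1))\log n$.

The supposition holds for (1). For large $n$, it also holds whenever $\{1-2\Phi(-t_{J-1})\}^{n/2}\ge1/2$ throughout the family. A single profile which violates it has $\rho\ge(n/2)r_0(t_{J-1})\ge cn^{\alpha/2}$, as the zero signal shows. Since $\alpha$ is arbitrary, the lower bounds follow.

The family (1) contains the constant profile $t=\sqrt{2\log n}$, for which we recover the bound of Donoho and Johnstone (1994). For $|\mu|\le1$, comparing with an infinite threshold in Lemma A.1(c) gives $r(t,\mu)\le C\mu^2+Cr_0(t)$. For $|\mu|>1$, we have $r(t,\mu)\le\mathbb E(t+|Z|)^2=(2+o(1))\log n$. Since $nr_0(t)\le C\sqrt{\log n}$, inequality (7) gives $R(t,d)\le(2+o(1))(\log n)R^*(d)$. □

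*Proof of Proposition 3.4.* Let $q(t,\mu)=\mu^2P(|\mu+Z|\le t)$, so that $q\le r\le1+q$. Fix $h\ge1$ and a scale $j=\ell+i>\ell$. The function $\mu\mapsto q(T_i+h,\mu)$ is at least $h^2/3$ at $\mu=T_i+h$, and tends to zero at infinity. Choose $\mu\ge T_i+h$ at which it equals $h^2/3$.

For $x\le T_i$ we have $\phi(x-\mu)\le e^{-h^2/2}\phi(x+h-\mu)$. Integrating over $|x|\le T_i$ gives $q(T_i,\mu)\le e^{-h^2/2}h^2/3\le1$.

Consider the signal with $2^\ell$ coefficients equal to $\mu$ at scale $j$, and no other non-zero coefficients. By (10),

$$R^*\le1+2^{\ell+1}+2^jr_0(T_i)\le C_12^\ell,$$

where $C_1$ does not depend on $h$. Some $t^{[j]}\in\mathcal T$ therefore has risk at most $2AC_12^\ell$ at this signal. Taking $h^2/3>2AC_1$ forces

$$t^{[j]}_j\le T_i+h\le\sqrt{2i\log2}+C+h.$$

At every scale $j'>\ell$, at least half of the coefficients vanish. Thus $r_0(t^{[j]}_{j'})\le4AC_12^{\ell-j'}$, and (4) gives $(t^{[j]}_{j'})^2\ge2(j'-\ell)\log2-C_A$.

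As $\mathcal T$ is totally ordered, one of the profiles $t^{[j]}$, $j>\ell$, lies below all the others. It satisfies the upper and lower bounds at all scales $j>\ell$. □

## E Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Constants here may depend on $\lambda$. Let $R^*\le2^{\ell_0}<2R^*$, and define

$$V_\ell=\sum_{j,k}(\varepsilon_{j,k}^2+2)\,\mathbb I\{\varepsilon_{j,k}^2+2>T_{j-\ell}^2\},$$

$$B=\sum_{j,k}\Big[\varepsilon_{j,k}^2\,\mathbb I\{|d_{j,k}|(1+|\varepsilon_{j,k}|)>1\}+d_{j,k}^2\,\mathbb I\{|y_{j,k}|\le T_{j-\ell_0}\}\Big].$$

By (7), (9) and Proposition 3.2, $\mathbb EB\le CR^*$.

Let $\ell'>\ell\ge\ell_0$. The squared distance between $\hat d^{(\ell')}$ and $\hat d^{(\ell)}$ is the sum of $y_{j,k}^2$ over the indices with $T_{j-\ell'}<|y_{j,k}|\le T_{j-\ell}$. Split the indices as in (9), and use $y^2\le2Z^2+2\mu^2$ on the second part. Applying the same split to the loss, we obtain

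$$\|\hat d^{(\ell')}-\hat d^{(\ell)}\|^2\le V_{\ell'}+2B,\qquad\|\hat d^{(\ell)}-d\|^2\le V_\ell+B.\tag{20}$$

Fix $v'\in(v,\lambda)$. The summands of $V_\ell$ are independent, and $\mathbb EV_\ell\le v2^\ell$. A summand at scale $\ell+i$ has second and fourth moments at most $C2^{-i}i^{-3/2}$ if $i\ge1$, and at most $C$ otherwise. It follows that $\mathbb E(V_\ell-\mathbb EV_\ell)^4\le C4^\ell$, and so $P(V_\ell>v'2^\ell)\le C4^{-\ell}$.

Let $\ell_1$ be the least $\ell\ge\ell_0$ such that $2B\le(\lambda-v')2^\ell$ and $V_{\ell'}\le v'2^{\ell'}$ for all $\ell'\ge\ell$. Then

$$\mathbb E2^{\ell_1}\le2^{\ell_0}+C\,\mathbb EB+\sum_{\ell\ge0}2^{\ell+1}P(V_\ell>v'2^\ell)\le CR^*.$$

By (20), $\hat\ell\le\ell_1$. The definition of $\hat\ell$ and (20) then give

$$\|\hat d^{(\hat\ell)}-d\|^2\le2\|\hat d^{(\hat\ell)}-\hat d^{(\ell_1)}\|^2+2\|\hat d^{(\ell_1)}-d\|^2\le4\lambda2^{\ell_1}.$$

Hence $\mathbb E\|\hat d^{(\hat\ell)}-d\|^2\le CR^*$. When the details are set to zero, the loss on them is $\|d\|^2\le2\|\hat d^{(\hat\ell)}-d\|^2+2a$. This proves the risk bound. For a constant signal, $d=0$ and $R^*=1$, and Markov's inequality gives the second assertion. □

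To verify the Besov rate stated after Theorem 4.1, we may assume $p\le2$, by Hölder's inequality. Membership of the ball implies $\sum_k|d_{j,k}|^p=O(n^{p/2}2^{-jsp})$, where $s=\nu+1/2-1/p>0$. Lemma A.1(c) and $|\eta_t(y)-\mu|\le t+|Z|$ give

$$r(t,\mu)\le Cr_0(t)+C\min(\mu^2,1+t^2)\le Cr_0(t)+C(1+t^2)|\mu|^p.$$

Take $2^\ell\asymp n^{1/(2\nu+1)}$. By (10), $R^*\le R(T^{(\ell)},d)$ is at most a constant multiple of

$$2^\ell\Big\{1+\sum_{i\ge1}\big(i^{-9/2}+i2^{-isp}\big)\Big\}=O(n^{1/(2\nu+1)}).$$

*Proof of Theorem 4.2.* Fix $t\in\Gamma$, so that $t\le C\sqrt J$, and consider one coefficient with loss $l=(\eta_t(y)-\mu)^2$. Adding $y^2-Z^2-l$ to its contribution to $U$ gives

$$\xi=2(1-Z^2)\mathbb I\{|y|>t\}+2\mu Z\,\mathbb I\{|y|\le t\}+2Jt\,\mathbb I\{t<|y|\le t+J^{-1}\}.$$

Let $p_\mu(s)=\phi(s-\mu)+\phi(s+\mu)$ be the density of $|y|$. The first two terms have total mean $-2tp_\mu(t)$, so $|\mathbb E\xi|\le tJ^{-1}\sup_{s\ge t}|p_\mu'(s)|$. We claim that

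$$|\mathbb E\xi|\le CJ^{-1/2}r(t,\mu),\qquad\mathbb E\xi^2+\mathbb El^2\le CJ^3r(t,\mu).\tag{21}$$

If $\mu\ge1$ or $t\le2$, then $r\ge c$. The claim follows because $p_\mu'$ is bounded and $\mu\le t+|Z|$ on $\{|y|\le t\}$.

Otherwise $t-\mu>1$, and $r\ge\mathbb E[Z^2\mathbb I\{|y|>t\}]$. This is at least both $P(|y|>t)$ and $(t-\mu)\phi(t-\mu)$. Hence $\sup_{s\ge t}|p_\mu'(s)|\le2r$ and $\mathbb E[Z^4\mathbb I\{|y|>t\}]\le Ct^2r$. Also $\mu^2\le r$ by (7). So (21) holds in this case too.

At each scale, apply $(|X|-z)_+\le X^2/(4z)$, with $z=J^{-1/2}R_j(t)$, to the centred sums of $\xi$ and of $l$. By (21), each resulting excess has mean at most $CJ^{7/2}$. There are at most $CJ^{5/2}$ pairs $(j,t)$ with $t\in\Gamma$. Summing the excesses, we obtain a random variable $\Delta\ge0$ with $\mathbb E\Delta\le CJ^6$ such that, for all profiles $t\in\Gamma^J$,

$$|L(t,d)-R(t,d)|+|U(t)+Y-R(t,d)|\le CJ^{-1/2}R(t,d)+\Delta.$$

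Here $Y=1+\sum_{j,k}(y_{j,k}^2-\varepsilon_{j,k}^2)$ does not depend on $t$, and the fluctuation of the loss on the smooth coefficient is included in $\Delta$. Since $\hat t$ minimises $U$, for $J$ larger than an absolute constant we get

$$\mathbb EL(\hat t,d)\le(1+CJ^{-1/2})\min_{t\in\mathcal T_m\cap\Gamma^J}R(t,d)+CJ^6.$$

For bounded $J$ the theorem is immediate from $l\le(T_J+|Z|)^2$.

It remains to remove the grid. Given a member of $\mathcal T_m$, round each threshold in $[0,T_J]$ up to $\Gamma$, and replace larger thresholds by $T_J$. The values $T_i$ are unchanged, so the result lies in $\mathcal T_m\cap\Gamma^J$. By Lemma A.1(b), rounding multiplies the risk by at most $\exp\{C\kappa(T_J)/J\}$. By Lemma A.1(c) and (10), truncation adds at most $C2^{-J/5}R+CJ^{-9/2}$. As $R\ge1$, the combined factor is at most $1+CJ^{-1/2}$. Finally, $J^{-1/2}\le g(m+1)$, and Proposition 3.2 completes the proof. □
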